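# Sharp Delay Thresholds for Sequential Gradient Descent on Reordered, Rank-Deficient Quadratic Costs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Gradient-based online identification converges under a persistency condition that survives bounded reordering of the data. This paper determines how much unbounded reordering the convergence itself survives. Convex quadratic costs on $\mathbb R^n$ with a common minimizer are used once each, with step sizes at most the reciprocal of the largest Hessian eigenvalue. The $k$th cost may be delayed by up to $d_k$ time steps, where $(d_k)$ is nondecreasing. For persistently exciting costs, $\sum d_k^{-2}=\infty$ ensures global asymptotic stability for every such order, and a sinusoidal regressor shows that this is sharp. The main result concerns independent random costs of rank $q<n$ whose normalized regressors have densities bounded above and below and whose normalized step sizes are bounded away from zero, as in Gaussian least squares. Almost surely, global asymptotic stability holds for every such order if and only if $\sum d_k^{-2}=\infty$ when $q=1$, and if and only if $\sum (kd_k)^{-1/q}=\infty$ when $q\ge2$. The critical delay is thus $\sqrt{k\log k}$ for rank one and $k^{q-1}(\log k)^q$ for higher rank, regardless of $n$. For power-law delays below the critical exponent, the worst-case error obeys a stretched-exponential bound whose exponent is optimal.**

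## I. Introduction and Problem Statement

### A. Background on Excitation and Data Order

In noise-free online identification, each measurement defines a quadratic cost that is minimized by the true parameter $x^*$, and usually by many other points. Sequential-cost gradient descent takes one gradient step on each cost and then discards it. Bruce and Bernstein [1] showed that $x^*$ is a globally asymptotically stable (GAS) equilibrium of this iteration under a step-size bound and a persistency condition. Their condition sums the scaled Hessians over intervals of uniformly bounded length.

The condition is preserved if the costs reach the estimator out of order with bounded delays. It can be lost if the delays grow, as they may in a congested link or a growing buffer. Recursive least squares without forgetting is unaffected, since its estimate depends only on the set of costs received. The gradient iteration has no such protection. We ask how far the intervals in [1] can be scrambled before convergence fails.

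Section I-C states the problem, Section I-D summarizes the answer, and Section I-E discusses earlier work. Section II constructs short tours through random points. Section III proves the main results, which are applied to least squares in Section IV and illustrated in Section V.

### B. Notation and Terminology

Let $\mathbb N\triangleq\{1,2,\dots\}$. Intervals of indices, such as $[a,b)$, consist of integers. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ the Frobenius norm, and $\mathcal N(\cdot)$ the null space. Symmetric matrices are compared in the positive-semidefinite order.

The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the constants in the assumptions and on fixed exponents, but not on the ordering or the initial estimate. We write $a\asymp b$ if $cb\le a\le Cb$.

Following [1], a sequence $(B_k)$ of positive-semidefinite matrices is *weakly ultimately positive* if $\mathbb N$ can be partitioned into intervals $V_j$ of uniformly bounded length such that $\liminf_j\lambda_{\min}(\sum_{k\in V_j}B_k)>0$.

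### C. Gradient Descent with Delayed Costs

The first two assumptions are in force throughout.

**A1.** *For all $k\in\mathbb N$, $J_k$ is a convex quadratic function on $\mathbb R^n$, $n\ge2$, with Hessian $A_k$, and $x^*$ minimizes $J_k$. The step size $\mu_k\ge0$ satisfies $B_k\triangleq\mu_kA_k\le I_n$.*

**A2.** *The delay bound $d=(d_k)\subset\mathbb N$ is nondecreasing.*

An *ordering* is a bijection $\pi\colon\mathbb N\to\mathbb N$, where $\pi(t)$ is the index of the cost used at step $t$. It is *admissible* if $k$ is used before $l$ whenever $l>k+d_k$. These are the orders of arrival that can occur if $J_k$ is sent at time $k$ and received by time $k+d_k$. The iteration is

$$x_t=x_{t-1}-\mu_{\pi(t)}\nabla J_{\pi(t)}(x_{t-1}).\tag{1}$$

The error $e_t\triangleq x_t-x^*$ satisfies $e_t=\Phi^\pi_te_0$, where

$$\Phi_t^\pi\triangleq(I_n-B_{\pi(t)})\cdots(I_n-B_{\pi(1)}).$$

Each factor has norm at most one, so $x^*$ is GAS if and only if $\Phi_t^\pi\to0$. Let $\tau(K)$ denote the first step by which all of $J_1,\dots,J_K$ have been used.

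Our main results concern random costs of a fixed rank $q\in\{1,\dots,n-1\}$.

**A3.** *There exist $\eta\in(0,1]$, $\Lambda\ge1$, and random matrices $G_k\in\mathbb R^{q\times n}$ with $\|G_k\|_{\rm F}=1$ such that the following hold. The pairs $(G_k,B_k)$ are independent. The density of $G_k$ relative to the uniform distribution on the unit sphere of $\mathbb R^{q\times n}$ lies in $[\Lambda^{-1},\Lambda]$. Finally, $\mathcal N(B_k)=\mathcal N(G_k)$ and $B_k\ge\eta G_k^{\rm T}G_k$.*

For least squares costs, $G_k$ is the normalized regressor. The problem is as follows.

**P1.** *Determine the delay bounds $d$ for which $x^*$ is a GAS equilibrium of (1) under every admissible ordering.*

### D. Summary of the Results

Define

$$\Sigma_q(d)\triangleq\begin{cases}\sum_k d_k^{-2},&q=1,\\[2pt] \sum_k(kd_k)^{-1/q},&q\ge2.\end{cases}$$

Theorem 1 extends the stability theorem of [1] to all delays with $\Sigma_1(d)=\infty$, and Example 1 shows that it extends no further.

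Theorem 2, the main result, shows that under **A3** the answer to **P1** is almost surely $\Sigma_q(d)=\infty$. For rank one, typical data are therefore as vulnerable as the worst persistently exciting data. For higher rank, typical data tolerate superlinear delays, but there is still an exact limit. Theorem 3 gives the worst-case rate for power-law delays below the critical exponent.

The following heuristic explains the series for $q\ge2$. To avoid losing norm, the direction of the error must pass close to the null space of every cost. A path that comes close to $K$ random subspaces of codimension $q$ has length of order $K^{1-1/q}$. It must be traversed using only the first $K+d_K$ costs, which permit strides no shorter on average than about $(K+d_K)^{-1/q}$. The loss of log-norm is the length times the stride.

### E. Relationship with Earlier Work

Barabanov and Ortega [2] and Praly [3] give convergence conditions for the gradient algorithm that use excitation windows of growing length. The proof of Theorem 1 is a window argument of this kind. It sees only the summed Hessians and yields the same condition for every rank.

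Slowly rotating projections are a classical way to obstruct convergence. Evron et al. [4] use them with costs designed by an adversary. Here the costs are random, only their order can be chosen, and every cost must be used by its deadline. Tsipory et al. [5] study greedy orderings, relate the case of rank $n-1$ to Hamiltonian paths, and test a minimum-distance ordering on Gaussian data. Shumailov et al. [6] show, mainly by experiment, that reordering clean data can disrupt stochastic gradient training. We know of no earlier determination of the delay threshold or the worst-case rate for random costs.

Several tools are borrowed. Lemma 3 adapts the counting argument for greedy lattice animals [7], and related power-weighted path problems arise in Euclidean first-passage percolation [8]. The spanning-tree bound in Proposition 2 goes back to Few [9]. Proposition 1 is a form of Sekanina's theorem [10], as used in [11]. Lemma 5 is an angular version of the usual tracking estimate for gradient algorithms [12]. All of these are proved below in the form needed.

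## II. Short Tours Through Random Points

*Proposition 1:* Consider a finite connected graph whose vertices are labeled by points of a Euclidean space. Its vertices can be listed as $w_0,\dots,w_N$, starting from any given root, so that, for all $r\ge1$,

$$\sum_{t=1}^N\|w_t-w_{t-1}\|^r\le2\cdot4^{r-1}\sum_{\text{edges }\{v,w\}}\|v-w\|^r.$$

*Proof.* Perform a depth-first walk of a spanning tree from the root, recording the events of entering and leaving each vertex. Mark the entering event of each vertex of even depth and the leaving event of each vertex of odd depth. List the vertices in the order of their marked events.

After entering a vertex, the walk either enters a child or leaves the vertex. After leaving a vertex, it either enters a sibling or leaves the parent. In all four cases, exactly one of the two consecutive events is marked, and their vertices are at most two edges apart along the walk. Consecutive listed vertices are therefore joined by nonoverlapping sections of the walk with at most four edges each. The walk crosses each tree edge twice, so Hölder's inequality gives the bound. □

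Let $Q\triangleq[0,1]^q$.

*Proposition 2:* Let $1\le m\le M$. Fix a root $w_0\in Q$ and at most $m$ points of $Q$, called *targets*. Let $M$ further points, called *spares*, be independent with densities at least $c_*>0$ on $Q$. There is a list $w_0,\dots,w_N$, depending measurably on these points, that consists of the root followed by all of the targets and some of the spares, each occurring once, such that, for all $r\ge1$,

$$\mathbb E\sum_{t=1}^N\|w_t-w_{t-1}\|^r\le Cm^{1-1/q}M^{-(r-1)/q}.\tag{2}$$

The constant depends only on $q$, $r$, and $c_*$.

*Proof.* The root and targets have a spanning tree of length at most $Cm^{1-1/q}$. For $q=1$, sort them. For $q\ge2$, among any $j\ge2$ points of $Q$ there are two within distance $Cj^{-1/q}$. Remove one of these, construct a tree inductively, and reattach it. The total length is at most $C\sum_{j\le m+1}j^{-1/q}$.

Let $\delta\triangleq M^{-1/q}$, and subdivide the tree into edges of length at most $\delta$. Since $m\le M$, the number of edges is at most

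$$Cm^{1-1/q}/\delta+m\le Cm^{1-1/q}/\delta.$$

Move each subdivision point to the nearest spare. The probability that a given point moves farther than $s$ is at most $\exp(-cMs^q)$, so the $r$th moment of its displacement is at most $C\delta^r$. Each edge now has expected $r$th power of length at most $C\delta^r$.

Identify the vertices that moved to the same spare, and apply Proposition 1 to the resulting connected graph. Resolving all choices by index makes the list measurable. □

## III. Global Asymptotic Stability

Lemmas 1–3 bound the decay of the error from below for all admissible orderings. Lemmas 4–6 construct orderings for which the decay is slow.

### A. Unavoidable Decay

A *run* consists of distinct indices $k_1,\dots,k_N$ and unit vectors $u_0,\dots,u_N$ such that $u_t$ is a positive multiple of $(I_n-B_{k_t})u_{t-1}$. Its *residuals*, *length*, and *energy* are

$$s_t\triangleq\|B_{k_t}^{1/2}u_{t-1}\|\le1,\qquad L\triangleq\sum_ts_t,\qquad\mathcal E\triangleq\sum_ts_t^2.$$

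*Lemma 1:* Every run has the following properties:

*i)* $\|(I_n-B_{k_N})\cdots(I_n-B_{k_1})u_0\|\le e^{-\mathcal E/2}$.

*ii)* The angle between $u_{t-1}$ and $u_t$ is at most $2s_t$.

*iii)* $\mathcal E\ge L^2/N$.

*Proof.* Write $B=B_{k_t}$ and $u=u_{t-1}$. Then $\|(I_n-B)u\|^2\le u^{\rm T}(I_n-B)u=1-s_t^2$, which gives *i)*. The angle in *ii)* is at most a right angle, and its sine is at most $\|Bu\|\le s_t$. Statement *iii)* is the Cauchy–Schwarz inequality. □

An error that reaches zero remains zero, so in proving upper bounds on the error we may assume that it has not done so. Every section of the normalized error trajectory is then a run. If $\mathcal E_K$ denotes the energy of the first $\tau(K)$ steps, then

$$\|e_{\tau(K)}\|\le e^{-\mathcal E_K/2}\|e_0\|.\tag{3}$$

Define $b_1\triangleq1$, $b_{j+1}\triangleq b_j+d_{b_j}$, $U_j\triangleq[b_j,b_{j+1})$, and $\ell_j\triangleq|U_j|=d_{b_j}$.

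*Lemma 2:* Let $\pi$ be admissible, and let $L_j$ be the length of the run from the first to the last step that uses an index in $U_j$. Then

$$\mathcal E_K\ge\frac19\sum_{j\,:\,U_j\subset[1,K]}\frac{L_j^2}{\ell_{j+1}}.$$

*Proof.* If $l<b_{j-1}$, then $l+d_l<b_j$, so $l$ precedes all of $U_j$. If $l\ge b_{j+2}$, then $l>k+d_k$ for all $k\in U_j$, so $l$ follows all of $U_j$. The $j$th run therefore uses only indices in $U_{j-1}\cup U_j\cup U_{j+1}$, where $U_0\triangleq\varnothing$. It has at most $3\ell_{j+1}$ steps, and each step belongs to at most three of these runs. Apply Lemma 1, *iii)*. □

The next estimate holds for all runs simultaneously, so it allows the ordering to depend on the data in any way.

*Lemma 3:* Assume **A3**, and let $\nu>0$. For each fixed $\mathcal I\subset\mathbb N$ of sufficiently large finite cardinality $M$, the following hold with probability at least $1-M^{-\nu}$:

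*i)* Every run of length $L$ uses at most $C(M^{1/q}L+\log M)$ indices from $\mathcal I$.

*ii)* Every run that uses all of $\mathcal I$ has length at least $cM^{1-1/q}$.

*Proof.* If $G$ is uniform on the unit sphere of $\mathbb R^{q\times n}$ and $z$ is a unit vector, then $\|Gz\|^2$ has the beta distribution with parameters $q/2$ and $q(n-1)/2$. Hence **A3** implies

$$\mathbb P(\|B_k^{1/2}z\|\le s)\le Cs^q,\qquad s>0.\tag{4}$$

Let $\delta\triangleq M^{-1/q}$, and let $Z$ be a maximal $\delta$-separated subset of the unit sphere of $\mathbb R^n$. Call $(z_1,\dots,z_h)\in Z^h$ a *track* if consecutive points are within distance $3\delta$. By comparison of volumes, there are at most $(3/\delta)^n7^{nh}$ tracks with $h$ points.

For a fixed track, let $X$ count the indices $k\in\mathcal I$ with $\min_j\|B_k^{1/2}z_j\|\le3\delta$. It is a sum of independent indicators, and (4) gives $\mathbb EX\le C_1h$. Thus $\mathbb Ee^X\le e^{2C_1h}$, and

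$$\mathbb P\big(X>C_2(h+\log M)\big)\le e^{(2C_1-C_2)h}M^{-C_2}.$$

For large enough $C_2$, the sum of these bounds over all tracks and all $h$ is at most $M^{-\nu}$. Suppose, then, that $X\le C_2(h+\log M)$ for every track.

Given a run, join its vectors by arcs of great circles. By Lemma 1, *ii)*, the resulting path has length at most $2L$. Sample it at arclengths $0,\delta,2\delta,\dots$, and replace each sample by a nearest point of $Z$. This gives a track with $h\le2L/\delta+1$ points that passes within $2\delta$ of every $u_t$.

Since $\|B_k^{1/2}\|\le1$, each $k_t\in\mathcal I$ with $s_t\le\delta$ is counted by $X$. At most $L/\delta$ steps have $s_t>\delta$. This proves *i)*, and *ii)* follows for large $M$. □

### B. Construction of Slow Orderings

Assume **A3**. Almost surely, there is a unique unit vector $p_k\in\mathcal N(G_k)$ whose last $n-q-1$ coordinates vanish and whose $(q+1)$st coordinate is positive. It lies in a fixed $q$-dimensional hemisphere. Fix a bi-Lipschitz bijection $\psi$ from $Q$ onto the closed hemisphere, and define $\xi_k\triangleq\psi^{-1}(p_k)$.

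Each point $x^*+p_k$ minimizes $J_k$. These points thus form a zero-regret sequence that stays away from $x^*$, as in [1, Example 1]. We shall order the costs so that this sequence moves slowly and the gradient iteration follows it.

*Lemma 4:* The points $\xi_k$ are independent, with densities bounded below on $Q$ uniformly in $k$. With $c_0\triangleq\eta/(n\Lambda^2)$,

$$\mathbb E[B_k\mid p_k]\ge c_0(I_n-p_kp_k^{\rm T}).$$

*Proof.* First let $G$ be uniform, with corresponding null vector $p$. The law of $G$ is invariant under right multiplication by $O(q+1)\times O(n-q-1)$. Hence $p$ is uniform on the hemisphere, and

$$\mathbb E[G^{\rm T}G\mid p]=a(\Pi-pp^{\rm T})+b(I_n-\Pi),$$

where $\Pi$ projects onto the first $q+1$ coordinates and $a,b$ are constants. Since $\mathbb EG^{\rm T}G=I_n/n$, taking traces gives $a=(q+1)/(qn)$ and, if $q+1<n$, $b=1/n$. The conditional expectation is therefore at least $(I_n-pp^{\rm T})/n$.

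Passing to the law of $G_k$ changes densities by a factor of at most $\Lambda$ and conditional densities by a factor of at most $\Lambda^2$. The claims follow because $\psi$ is bi-Lipschitz and $B_k\ge\eta G_k^{\rm T}G_k$. □

Let $\mathcal P$ be the $\sigma$-field generated by all of the $p_k$.

*Lemma 5:* Let $k_1,k_2,\dots$ be distinct $\mathcal P$-measurable indices, and let $v_0$ be a fixed unit vector. Define

$$v_t\triangleq p_{k_t},\quad\delta_t\triangleq\|v_t-v_{t-1}\|,\quad z_0\triangleq v_0,\quad z_t\triangleq(I_n-B_{k_t})z_{t-1}.$$

There is an event $\Omega_0$ such that, for all $r\ge1$ and every finite $\mathcal P$-measurable $N$,

$$\mathbb P(\Omega_0^{\rm c})\le C\,\mathbb E\sum_{t\ge1}\delta_t^r,\qquad\mathbb E\Big[\mathbf 1_{\Omega_0}\log\frac1{\|z_N\|}\Big]\le C\,\mathbb E\sum_{t\le N}\delta_t^2.\tag{5}$$

*Proof.* Work conditionally on $\mathcal P$. The matrices $B_{k_t}$ are then independent, satisfy $B_{k_t}v_t=0$, and have means at least $c_0(I_n-v_tv_t^{\rm T})$.

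Let $\theta_t$ be the angle between $z_{t-1}$ and $v_t$, and let $\theta_t^+$ be the angle between $z_t$ and $v_t$. Thus $\theta_0^+=0$. Let $T$ be the first $t$ for which $\theta_t$ exceeds $45^\circ$, and define $\Omega_0\triangleq\{T=\infty\}$. For $t\le T$,

$$\theta_t\le\theta_{t-1}^++2\delta_t.\tag{6}$$

For $t<T$, write $z_{t-1}=av_t+bw$, where $a>0$, $b\ge0$, and $w\perp v_t$ is a unit vector determined by the past. Then $z_t=av_t+b(I_n-B_{k_t})w$, and the two terms are orthogonal. Therefore

$$\|z_t\|\ge\|z_{t-1}\|\cos\theta_t\ge\|z_{t-1}\|e^{-\theta_t^2}\tag{7}$$

and

$$\tan\theta_t^+=\|(I_n-B_{k_t})w\|\tan\theta_t\le\big(1-\tfrac12w^{\rm T}B_{k_t}w\big)\tan\theta_t.$$

The derivative of $\arctan$ is at least $1/2$ on $[0,1]$, and $\tan\theta_t\ge\theta_t$. Hence $\theta_t^+\le(1-\frac14w^{\rm T}B_{k_t}w)\theta_t$. The event $\{t<T\}$, the angle $\theta_t$, and $w$ are determined before $B_{k_t}$ is applied, so

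$$\mathbb E[(\theta_t^+)^r\mathbf 1_{t<T}]\le(1-c_0/4)\,\mathbb E[\theta_t^r\mathbf 1_{t<T}].$$

Let $X_t\triangleq\mathbb E[\theta_t^r\mathbf 1_{t\le T}]$ and $X_0\triangleq0$. Using (6) and the inequality $(x+y)^r\le(1+c_0/8)x^r+Cy^r$, we obtain

$$X_t\le(1-c_0/8)X_{t-1}+C\delta_t^r,\qquad\text{and thus}\qquad\sum_{t\le N}X_t\le C\sum_{t\le N}\delta_t^r.$$

Since $\theta_T$ exceeds a fixed angle when $T<\infty$, letting $N\to\infty$ bounds the conditional probability of $\Omega_0^{\rm c}$. Taking $r=2$ and using (7) gives the second bound conditionally. Averaging over $\mathcal P$ proves (5). □

*Lemma 6:* Assume **A3**. Let $a_1<a_2<\cdots$ be positive integers, and define $W_i\triangleq[a_i,a_{i+1})$. Let $H_i\subset[a_{i+1},a_i+d_{a_i}]$ be pairwise disjoint sets with $|H_i|\ge|W_i|$. Define

$$\varepsilon_i(r)\triangleq|W_i|^{1-1/q}|H_i|^{-(r-1)/q},\qquad S_i\triangleq\sum_{j\le i}\varepsilon_j(2).$$

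If $\sum_i\varepsilon_i(r)<\infty$ for some $r\ge2$, then, almost surely, there is an admissible ordering $\pi$ such that

$$\liminf_{i\to\infty}\frac1{S_i}\log\frac1{\|\Phi^\pi_{\tau(a_{i+1}-1)}\|}<\infty.\tag{8}$$

*Proof.* Fix $i_0$. Use the indices below $a_{i_0}$ in their original order, and then proceed in rounds $i=i_0,i_0+1,\dots$. In round $i$, apply Proposition 2 with the following choices:

- The root is the last point listed so far, or $0\in Q$ if there is none.
- The targets are the points $\xi_k$ for those $k\in W_i$ that have not yet been used.
- The spares are the points $\xi_k$ for $k\in H_i$.

Use the indices of the listed targets and spares in the order of the list.

No index of $H_i$ has been used before round $i$, so every index is used exactly once. Each $k\in W_i$ is used by the end of round $i$, when all indices used are at most $a_i+d_{a_i}\le k+d_k$. The ordering is therefore admissible.

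The root and targets of round $i$ depend only on indices below $a_{i+1}$ and on the earlier sets $H_j$, so they are independent of the spares. By Lemma 4 and (2), the expected sum of $\delta_t^r$ over round $i$ is at most $C\varepsilon_i(r)$. The same holds with $2$ in place of $r$.

Let $\Theta_i$ be the product of the factors $I_n-B_k$ used in rounds $i_0,\dots,i$. Apply Lemma 5 with $v_0=\psi(0)$. It gives

$$\mathbb P(\Omega_0^{\rm c})\le C\sum_{i\ge i_0}\varepsilon_i(r),\qquad\mathbb E\Big[\mathbf 1_{\Omega_0}\log\frac1{\|\Theta_i\|}\Big]\le CS_i.$$

By Fatou's lemma, almost surely on $\Omega_0$, the ratio $S_i^{-1}\log(1/\|\Theta_i\|)$ is bounded along a subsequence.

It remains to include the initial product $\Psi\triangleq(I_n-B_{a_{i_0}-1})\cdots(I_n-B_1)$, which may be singular. For fixed $w\ne0$, the equality $(I_n-B_k)w=0$ requires $w$ to lie in the row space of $G_k$. This has probability zero because $q<n$. By independence and induction, $\Psi^{\rm T}w\ne0$ almost surely.

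Condition on the pairs $(G_k,B_k)$ with $k\ge a_{i_0}$. They determine $\Omega_0$ and all of the $\Theta_i$, and they are independent of $\Psi$. Let $w_i$ be a leading unit right singular vector of $\Theta_i$, and refine the subsequence so that $w_i\to w$. Then

$$\|\Theta_i\Psi\|\ge\|\Theta_i\|\,\|\Psi^{\rm T}w_i\|,$$

and the last factor almost surely has a positive limit. Step $\tau(a_{i+1}-1)$ occurs by the end of round $i$, and $\|\Phi_t^\pi\|$ is nonincreasing. Hence (8) holds almost surely on $\Omega_0$. Finally, $\mathbb P(\Omega_0)\to1$ as $i_0\to\infty$. □

We use two choices of blocks that satisfy the hypotheses on $W_i$ and $H_i$.

*Short blocks.* Let $a_1\triangleq1$, $m_i\triangleq\lceil d_{a_i}/2\rceil$, $a_{i+1}\triangleq a_i+m_i$, and $H_i\triangleq[a_{i+1},a_{i+1}+m_i)\subset W_{i+1}$. Then

$$\varepsilon_i(r)=m_i^{1-r/q}.\tag{9}$$

*Dyadic blocks.* Suppose that real numbers $M_i\le d_{2^i}$ satisfy $M_{i+1}\ge\frac32M_i$ and $M_i/2^i\to\infty$. Let $a_i\triangleq2^i$ and $H_i\triangleq(\frac23M_i,M_i]$, and discard finitely many $i$. Then

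$$\varepsilon_i(r)\asymp2^{i(1-1/q)}M_i^{-(r-1)/q}.\tag{10}$$

### C. Thresholds and Rates

*Theorem 1:* Assume **A1** and **A2**. If $(B_k)$ is weakly ultimately positive and $\sum_kd_k^{-2}=\infty$, then $x^*$ is a GAS equilibrium of (1) for every admissible ordering.

*Proof.* Replace $d_k$ by $\max\{d_k,\lceil\sqrt k\rceil\}$, which only enlarges the set of admissible orderings. The series still diverges. Indeed, either finitely many terms change, or $d_k\le2\sqrt k$ for infinitely many $k$, and for each such $k$ the terms indexed by $(k/2,k]$ sum to at least $1/8$. Now $\ell_j\ge\sqrt j$, and

$$\sum_j\ell_j^{-1}\ge\sum_j\sum_{k\in U_j}d_k^{-2}=\infty.\tag{11}$$

For large $j$, $U_j$ contains one of the intervals in the definition of weak ultimate positivity. If $u$ is the initial vector of the $j$th run in Lemma 2, then some $k\in U_j$ therefore satisfies $\|B_k^{1/2}u\|\ge c$. At the step $t$ that uses $k$, Lemma 1, *ii)* gives

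$$c\le s_t+\|u_{t-1}-u\|\le2L_j.$$

The result follows from Lemma 2, (11), and (3). □

*Theorem 2:* Assume **A1**–**A3**. Then the following statements hold:

*i)* If $\Sigma_q(d)=\infty$, then, almost surely, $x^*$ is a GAS equilibrium of (1) for every admissible ordering.

*ii)* If $\Sigma_q(d)<\infty$, then, almost surely, there is an admissible ordering for which $x_t\to x^*$ only when $x_0$ lies in a proper affine subspace.

*Proof.* To prove *i)* for $q=1$, enlarge $d$ as in Theorem 1. Apply Lemma 3, *ii)* with $\mathcal I=U_j$ and $\nu=4$. By the Borel–Cantelli lemma, almost surely $L_j\ge c$ for all large $j$, uniformly over orderings and initial errors. Lemma 2 and (11) give $\mathcal E_K\to\infty$.

Next, let $q\ge2$. Almost surely, there is $K_0$ such that the conclusions of Lemma 3 hold for $\mathcal I=[1,K]$ whenever $K\ge K_0$. Fix an admissible ordering and an initial error. Cut the trajectory into consecutive runs, ending each as soon as its length reaches one. Each of these runs has length in $[1,2)$.

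Let $P_K$ be the number of them completed by step $\tau(K)$. Lemma 3, *ii)* gives $2P_K+1\ge cK^{1-1/q}$. After increasing $K_0$, we have $P_K\ge cK^{1-1/q}$ for all $K\ge K_0$.

By admissibility, the first $\tau(K)$ steps use only indices in $[1,K+d_K]$. By Lemma 3, *i)*, each of the $P_K$ runs has at most $C(K+d_K)^{1/q}$ steps. By Lemma 1, *iii)*, each has energy at least $cf_K$, where $f_K\triangleq(K+d_K)^{-1/q}$. In particular,

$$\mathcal E_K\ge cK^{1-1/q}(K+d_K)^{-1/q}.\tag{12}$$

Since $f_K$ decreases to zero, summation by parts shows that the total energy is at least

$$c\sum_{K\ge K_0}P_K(f_K-f_{K+1})\ge c\sum_{K\ge K_0}K^{1-1/q}(f_K-f_{K+1})\ge c\sum_{K>K_0}K^{-1/q}f_K.$$

If $d_K\ge K$ for all large $K$, the last series diverges with $\Sigma_q(d)$. Otherwise, $d_K<K$ infinitely often, and for each such large $K$ the terms indexed by $(K/2,K]$ sum to at least $(K/2)(2K^2)^{-1/q}\ge2^{-3/2}$. In either case the energy is infinite, and *i)* follows from (3).

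To prove *ii)*, it suffices to choose blocks with $\sum_i\varepsilon_i(2)<\infty$. Then $(S_i)$ is bounded, and (8) gives $\Phi_t^\pi\not\to0$. The initial errors for which $\Phi_t^\pi e_0\to0$ thus form a proper subspace.

For $q=1$, use short blocks, so that $\varepsilon_i(2)=1/m_i$. For $k\in W_i$ we have $d_k\le2m_{i+1}$. If $m_{i+1}\le2m_i$, it follows that $1/m_i\le16\sum_{k\in W_i}d_k^{-2}$. Along the remaining values of $i$, $m_i$ grows at least geometrically. Therefore

$$\sum_im_i^{-1}\le2+16\sum_kd_k^{-2}<\infty.\tag{13}$$

For $q\ge2$, Cauchy condensation gives $\sum_l2^{l(1-1/q)}d_{2^l}^{-1/q}<\infty$. Define

$$M_i\triangleq\inf_{l\ge i}(2/3)^{l-i}d_{2^l}.$$

Then $M_i\le d_{2^i}$ and $M_{i+1}\ge\frac32M_i$. Also $M_i^{-1/q}\le\sum_{l\ge i}(3/2)^{(l-i)/q}d_{2^l}^{-1/q}$, so

$$\sum_i2^{i(1-1/q)}M_i^{-1/q}\le\sum_l2^{l(1-1/q)}d_{2^l}^{-1/q}\sum_{i\le l}\Big(\frac3{2^q}\Big)^{(l-i)/q}<\infty.$$

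In particular, $M_i/2^{i(q-1)}\to\infty$, so dyadic blocks may be used. By (10), $\sum_i\varepsilon_i(2)<\infty$. □

The orderings in *ii)* do not use $x^*$ or $x_0$. A fixed, sufficiently large $i_0$ succeeds with probability as close to one as desired, and each round is then computed from the null spaces of costs that have already been sent.

For the rate, define the worst-case error gain

$$\rho_K\triangleq\max_{\pi\text{ admissible}}\|\Phi^\pi_{\tau(K)}\|.$$

*Theorem 3:* Assume **A1** and **A3**. Let $d_k=\lceil k^\alpha\rceil$, where $\alpha>0$, and suppose that

$$\gamma\triangleq1-\frac{\alpha+\min\{\alpha,1\}}q>0.$$

Then, almost surely,

$$0<\liminf_{K\to\infty}K^{-\gamma}\log(1/\rho_K)<\infty.$$

That is, for some positive random constants $\kappa_1,\kappa_2$, we have $\rho_K\le\exp(-\kappa_1K^\gamma)$ for all large $K$ and $\rho_K\ge\exp(-\kappa_2K^\gamma)$ for infinitely many $K$.

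*Proof.* We first bound $\rho_K$ from above. If $\alpha\ge1$, then $q\ge3$, and (12), whose proof did not use divergence of the series, gives $\mathcal E_K\ge cK^\gamma$.

If $\alpha<1$, then $b_{j+1}\le2b_j$, so $\ell_{j+1}\asymp\ell_j\asymp k^\alpha$ for $k\in U_j$. Since $\ell_j\ge j^\alpha$, Lemma 3 with $\nu=2/\alpha$ and the Borel–Cantelli lemma give $L_j\ge c\ell_j^{1-1/q}$ for all large $j$, almost surely. By Lemma 2, for all large $K$,

$$\mathcal E_K\ge c\sum_{j\,:\,U_j\subset[1,K]}\ell_j^{1-2/q}\asymp\sum_{k\le K}k^{-2\alpha/q}\asymp K^\gamma.$$

Both estimates are uniform over orderings and initial errors, so (3) gives the upper bound.

For the lower bound, use short blocks if $\alpha\le1$. By (9),

$$\sum_{j\le i}\varepsilon_j(r)\asymp\sum_{k<a_{i+1}}k^{-\alpha r/q}.$$

If $\alpha>1$, use dyadic blocks with $M_i=2^{i\alpha}$. By (10),

$$\varepsilon_i(r)\asymp2^{i(q-1-\alpha(r-1))/q}.$$

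In both cases, $\sum_i\varepsilon_i(r)<\infty$ for sufficiently large $r$, and $S_i\asymp a_{i+1}^\gamma$. Apply Lemma 6. □

## IV. Least Squares Costs

Let $\phi_k\in\mathbb R^{q\times n}$, where $q<n$, let $y_k=\phi_kx^*$, and define

$$J_k(x)\triangleq\tfrac12\|y_k-\phi_kx\|^2.$$

*Theorem 4:* Let the $\phi_k$ be independent with a common nondegenerate Gaussian distribution on $\mathbb R^{q\times n}$, and let $\mu_k=\eta/\|\phi_k\|^2$, where $\eta\in(0,1]$. Then Theorems 2 and 3 apply. In particular, let

$$d_k=\lceil k^\alpha(\log(k+2))^\beta\rceil,\qquad\alpha,\beta\ge0,$$

and define

$$(\alpha_q,\beta_q)\triangleq\begin{cases}(\tfrac12,\tfrac12),&q=1,\\ (q-1,q),&q\ge2.\end{cases}$$

Almost surely, $x^*$ is GAS for every admissible ordering if and only if either $\alpha<\alpha_q$, or $\alpha=\alpha_q$ and $\beta\le\beta_q$. The same conclusions hold for the block Kaczmarz iteration, in which $B_k$ is the orthogonal projection onto the row space of $\phi_k$.

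*Proof.* The matrix $G_k\triangleq\phi_k/\|\phi_k\|_{\rm F}$ has a continuous positive density on a compact sphere. For both iterations, $\mathcal N(B_k)=\mathcal N(G_k)$ and

$$\eta G_k^{\rm T}G_k\le\eta\,\phi_k^{\rm T}\phi_k/\|\phi_k\|^2\le B_k\le I_n.$$

Thus **A1** and **A3** hold. The conditions on $\alpha$ and $\beta$ follow from the integral test for $\Sigma_q(d)$. □

## V. Examples

**Example 1.** This example shows that the condition on $d$ in Theorem 1 cannot be weakened. Let $n=2$, $\omega\triangleq180\sqrt2$ degrees, $\phi_k\triangleq[\cos k\omega\ \ \sin k\omega]$, and $\mu_k=1$. Then

$$\lambda_{\min}(B_k+B_{k+1})=1-|\cos\omega|>0,$$

so $(B_k)$ is weakly ultimately positive. Suppose that $\sum_kd_k^{-2}<\infty$. Use the short blocks $W_i$ in succession, and sort each by the fractional part of $k\sqrt2$. This ordering is admissible because $m_i\le d_{a_i}$.

For every $m\in\mathbb N$, there is a continued-fraction convergent $g/h$ of $\sqrt2$ with $m/3<h\le m$ and $|\sqrt2-g/h|<h^{-2}$. Modulo one, any $h$ consecutive multiples of $\sqrt2$ thus lie within $1/h$ of the respective points of an equally spaced grid of size $h$. Hence $m$ consecutive multiples leave no gap longer than $9/m$.

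It follows that consecutive null lines make an angle of at most $C/m_i$, both within block $i$ and at its junction with block $i+1$. By (13), the squares of these angles are summable. No two null lines are perpendicular, since $\sqrt2$ is irrational. Each $I_2-B_k$ projects onto its null line, so $\|\Phi_t^\pi\|$ is the product of the cosines of these angles, and it has a positive limit.

For this regressor, GAS under all admissible orderings is therefore equivalent to $\sum_kd_k^{-2}=\infty$. Replacing $B_k$ by $\operatorname{diag}(B_k,I_{n-2})$ gives an example in every dimension. ◇

**Example 2.** Let $n\ge4$, and suppose that a sensor takes independent scalar measurements with standard Gaussian regressors. It sends them in packets of $q$ measurements, and the estimator takes one step per packet as in Theorem 4. Measure time in packets. The following statements hold almost surely.

- For $q=1$, delays of $k^{0.51}$ can prevent convergence.
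- For $q=2$, every ordering with delays up to $k(\log(k+2))^2$ converges, while delays of $k(\log(k+2))^{2.01}$ can prevent convergence.
- For $q=3$ and $d_k=k$, the worst-case error gain is eventually at most $\exp(-\kappa_1K^{1/3})$, and the exponent $1/3$ cannot be increased.

Bundling two measurements at the sensor thus raises the critical delay exponent from $1/2$ to $1$. ◇

## VI. Conclusion

The stability theorem of [1] extends to reordering with nondecreasing delay bounds exactly as far as $\sum d_k^{-2}=\infty$. For independent random costs satisfying **A3**, the threshold is determined by the rank alone. It coincides with the worst-case threshold for rank one and is $\sum(kd_k)^{-1/q}=\infty$ for rank $q\ge2$. For power-law delays below the critical exponent, the optimal stretched-exponential bound was obtained, with the matching lower bound holding along a subsequence. The random-cost results do not cover measurement noise, vanishing step sizes, or dependent regressors such as those of a tapped delay line.

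## References

[1] A. L. Bruce and D. S. Bernstein, "Sequential gradient-descent optimization of data-dependent, rank-deficient cost functions with a unique common global minimizer," in *Proc. 60th IEEE Conf. Decision and Control*, 2021.

[2] N. Barabanov and R. Ortega, "On global asymptotic stability of $\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting," *Syst. Control Lett.*, vol. 109, pp. 24–29, 2017.

[3] L. Praly, "Convergence of the gradient algorithm for linear regression models in the continuous and discrete time cases," research report, Mines ParisTech, 2017.

[4] I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry, "How catastrophic can catastrophic forgetting be in linear regression?" in *Proc. Conf. Learning Theory*, 2022, arXiv:2205.09588.

[5] M. Tsipory, R. Levinstein, I. Evron, M. Kong, D. Needell, and D. Soudry, "Are greedy task orderings better than random in continual linear regression?" in *Proc. NeurIPS*, 2025, arXiv:2510.19941.

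[6] I. Shumailov, Z. Shumaylov, D. Kazhdan, Y. Zhao, N. Papernot, M. A. Erdogdu, and R. Anderson, "Manipulating SGD with data ordering attacks," in *Proc. NeurIPS*, 2021, arXiv:2104.09667.

[7] J. T. Cox, A. Gandolfi, P. S. Griffin, and H. Kesten, "Greedy lattice animals I: Upper bounds," *Ann. Appl. Probab.*, vol. 3, pp. 1151–1169, 1993.

[8] C. D. Howard and C. M. Newman, "Euclidean models of first-passage percolation," *Probab. Theory Related Fields*, vol. 108, pp. 153–170, 1997.

[9] L. Few, "The shortest path and the shortest road through $n$ points," *Mathematika*, vol. 2, pp. 141–144, 1955.

[10] M. Sekanina, "On an ordering of the set of vertices of a connected graph," *Publ. Fac. Sci. Univ. Brno*, no. 412, pp. 137–142, 1960.

[11] T. Andreae and H.-J. Bandelt, "Performance guarantees for approximation algorithms depending on parametrized triangle inequalities," *SIAM J. Discrete Math.*, vol. 8, pp. 1–16, 1995.

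[12] L. Guo and L. Ljung, "Performance analysis of general tracking algorithms," *IEEE Trans. Autom. Control*, vol. 40, pp. 1388–1402, 1995.
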